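# High-Dimensional Change Point Detection with Short Windows: Minimax Rates under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a change in mean must be to be detected from $n$ post-change observations at level $\alpha=e^{-L}$. The data need only have finite variance, and the window $n$ may be much shorter than $L$. We construct one test from graph spanning distances. It has level $\alpha$ for every i.i.d. sequence and uses no knowledge of the noise. For noise of effective dimension $d$, the minimax squared separation is of order $\sqrt{(d/n)(e^{L/n}-1)}+e^{L/n}-1$ at every window length, up to one additional observation. When $d$ is the ambient dimension, the same test attains the smaller rate $\sqrt{d(e^{L/n^2}-1)}+e^{L/n}-1$, up to a constant factor in the window length. In high dimension the Gaussian rate therefore survives heavy tails down to windows of length $\sqrt L$. The lower bounds plant a clique in a random Gram matrix. We deduce the corresponding minimax delays for online detection.

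## 1 Introduction

Change-point detection (CPD) grew out of industrial inspection, where Page [20] and Lorden [18] studied how quickly a fault can be signalled without frequent false alarms. The same question now arises for financial returns, sensor arrays and evolving networks. Such data are high-dimensional, their coordinates are dependent, and their tails may be heavy. A stream monitored for $T$ steps must be tested at a level of roughly $1/T$ per step, and a timely alarm can use only a few post-change observations. Online detection thus combines short windows with very small levels.

Formally, we observe independent vectors $Y_i$ with law $\mathcal F_0$ for $i\le\tau$ and law $\mathcal F_1$ for $i>\tau$. Both laws are unknown, and their means differ by $\delta$. For Gaussian noise $\mathcal N(0,\sigma^2I_d)$, detection from $n$ post-change observations at level $\alpha=e^{-L}$ requires $\|\delta\|^2$ of order $\sigma^2(\sqrt{dL}+L)/n$; see Baraud [3] and Kim [13]. Unknown change locations are treated in [10, 17], and online Gaussian procedures in [7, 19]. For a general covariance $\Sigma$, the role of $d$ is played by the effective dimension $\operatorname{tr}\Sigma^2/\|\Sigma\|_{\rm op}^2$ [17]. Blanchard and Fermanian [5] adapt to an unknown $\Sigma$ for Gaussian or bounded data.

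Heavy tails have been studied more recently. Li, Chen, Wang and Yu [16] obtain nearly matching offline bounds for noise with independent coordinates. Tang, Chen, Li and Yu [22] treat the online problem and also allow contamination. For large univariate changes they obtain a delay of order $\log\tau/\log(|\delta|/\sigma)$. Their multivariate classes again have independent coordinates. In mean estimation, it is known that finite variance gives Gaussian accuracy only when $n\gtrsim L$ [8].

Graph-based methods [11, 6] avoid a model for the coordinates by working with distances between observations. Papagiannouli, Sun and Spokoiny [21] compare the squared distances spanned within and across two windows. Their main theorem bounds the separation at which this graph spanning ratio has power $1-\beta$, and they accompany it with a minimum radius. The theorem concerns isotropic Gaussian data. Its extension to unknown distributions uses a sub-Gaussian condition and $d^2\ll n$, which excludes short windows in high dimension.

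We remove both restrictions by changing how the spanning distances are combined. The resulting theory has three main features.

1. **Distribution-free level.** The type I error is controlled in finite samples for every i.i.d. law, without moment assumptions or a known noise scale.
2. **All window lengths.** Under finite variance and bounded effective dimension, our upper and lower bounds match for all $n$, $d$ and $\alpha\le1/20$, up to constants and one observation.
3. **Gaussian rates in short windows.** In $\mathbb R^d$ with $d$ large, finite variance suffices for the Gaussian rate down to $n\asymp\sqrt L$. The lower bounds show that a bound on the effective dimension alone does not suffice for this.

For $n\ge L$ all our rates reduce to the Gaussian one, and that case is a short variation on the cross U-statistic of Kim and Ramdas [14]. The contribution of this paper is the range $n<L$, where, to our knowledge, the dependence on the dimension under finite variance was unknown.

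Section 2 describes the test, Section 3 states its guarantees, and Section 4 compares the resulting delays. All proofs are in Appendix A.

## 2 Method: ranks of graph spanning distances

### 2.1 Notation

The observations take values in $\mathbb R^d$ or in $\ell^2$. At time $t$ we test

- $H_0$: $Y_1,\dots,Y_t$ are i.i.d., against
- $H_1(w)$: they are independent, the first $t-w$ have law $\mathcal F_0$, and the last $w$ have law $\mathcal F_1$.

The two laws may differ in more than their means. Our test is defined for $2\le w\le t/2$.

Put $N=\lfloor t/2\rfloor$. Pair each recent observation with an earlier one by setting
$$
Y_i^r=Y_{t+1-i},\qquad Y_i^l=Y_{t+1-i-N},\qquad X_i=Y_i^r-Y_i^l,\qquad 1\le i\le N .
$$
Under $H_0$ the $X_i$ are i.i.d. and symmetric. Under $H_1(w)$ they are independent, with mean $\delta$ for $i\le w$ and mean zero for $i>w$.

For a set $I$ of pairs, subtract the distances spanned within the two sides from the distance spanned across the gap:
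$$
W(I)=\sum_{\substack{i,j\in I\\ i\ne j}}\|Y_i^r-Y_j^l\|^2-\sum_{\substack{i,j\in I\\ i<j}}\big(\|Y_i^l-Y_j^l\|^2+\|Y_i^r-Y_j^r\|^2\big)=2\sum_{\substack{i,j\in I\\ i<j}}\langle X_i,X_j\rangle .
$$
Attaching a further pair $j$ increases $W(I)$ by $2\langle\sum_{i\in I}X_i,X_j\rangle$. We form three statistics from these increments. Write $\bar X_j=j^{-1}\sum_{i\le j}X_i$ and $h=\lfloor w/2\rfloor$. For a level $\alpha$, put $a=\alpha/3$ and $\ell=\log(1/a)$.

**Spanning ratio.** With the convention $0/0=0$, let
$$
R=\frac{\sum_{j=h+1}^{2h}\langle\bar X_h,X_j\rangle}{\big(\sum_{j=h+1}^{2h}\langle\bar X_h,X_j\rangle^2\big)^{1/2}} .
$$
This is a self-normalised cross U-statistic [14].

**Spanning ranks.** We grow the graph one pair at a time, and rank each new pair among all pairs not yet attached:
$$
p_j=\frac{\#\{i>j:\ \langle\bar X_j,X_i\rangle\ge\langle\bar X_j,X_{j+1}\rangle\}}{N-j},\qquad 1\le j\le w-1 .
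$$
These are conformal ranks. Their use for testing exchangeability goes back to [23]; see [4] for recent work on sequential change detection.

**Truncated ranks.** Let $k=\min\{h,\lceil\ell/h\rceil\}$. Let $\bar X^{(1)},\dots,\bar X^{(k)}$ be the averages of the first $k$ consecutive blocks of length $\lfloor h/k\rfloor$ in $X_1,\dots,X_h$. Let $\varrho$ be the $\lceil h/2\rceil$-th smallest of $\|X_1\|,\dots,\|X_h\|$. Define a median-of-means score and its ranks by
$$
g(x)=\begin{cases}\operatorname{median}_{l\le k}\langle\bar X^{(l)},x\rangle,&\|x\|\le\varrho,\\ -\infty,&\|x\|>\varrho,\end{cases}
\qquad
q_j=\frac{\#\{i>h:\ g(X_i)\ge g(X_j)\}}{N-h},\quad j>h .
$$

### 2.2 Threshold for detection

The thresholds are explicit, so no resampling is needed. The second rule below is a weighted form of Edgington's sum of p-values [9].

> **Algorithm 1.** Set $\phi_{t,w}(\alpha)=1$ if at least one of the following holds, and $\phi_{t,w}(\alpha)=0$ otherwise.
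>
> 1. $R>\sqrt{2\ell}$.
> 2. $\sum_{j=1}^{w-1}jp_j\le e^{-2}(w-1)^2a^{1/(w-1)}$.
> 3. At least $h/8$ of $q_{h+1},\dots,q_{2h}$ are at most $v:=2^{-8}a^{8/h}$.

**Offline and online detection.** For a fixed sample, several windows can be pooled by giving them levels that sum to $\alpha$. For monitoring up to a horizon $T$, we use the alarm time
$$
\hat t=\min\big\{t\le T:\ \phi_{t,w}\big(\alpha/(Tw^2)\big)=1\text{ for some }2\le w\le t/2\big\},
$$
with $\min\emptyset=\infty$.

## 3 Theoretical validation

Throughout, $0<\alpha\le1/20$, $L=\log(1/\alpha)$ and $\beta\in(0,1)$. The letters $c$ and $C$ denote positive absolute constants, and $C_\beta$ depends only on $\beta$. Their values may change between occurrences. We regard $\beta$ as fixed and do not optimise the dependence on it.

### 3.1 Type I error: level of the test

**Theorem 3.1 (Level).** *If the $Y_i$ are i.i.d. with any law, then $\mathbb P(\phi_{t,w}(\alpha)=1)\le\alpha$ and $\mathbb P(\hat t\le T)\le\alpha$.*

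The proof is in Appendix A.1.

### 3.2 Power of the test

**Condition 3.2 (Noise classes).** For $\sigma>0$ and $d\in\mathbb N$, both $\mathcal F_0$ and $\mathcal F_1$ belong to a class $\mathcal P$, which is one of the following. Here $\Sigma$ denotes the covariance.

- $\mathcal G$ (sub-Gaussian): laws on $\mathbb R^d$ with $\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.
- $\mathcal V$ (finite variance): laws on $\mathbb R^d$ with $\|\Sigma\|_{\rm op}\le\sigma^2$.
- $\mathcal E$ (bounded effective dimension): square-integrable laws on $\ell^2$ with $\|\Sigma\|_{\rm op}\le\sigma^2$ and $\operatorname{tr}\Sigma^2\le d\sigma^4$.

Thus $\mathcal G\subset\mathcal V\subset\mathcal E$. The test does not use $\sigma$, $d$ or $\mathcal P$.

**Definition 3.3 (Separation rates).**
$$
\begin{aligned}
\Delta_{\mathcal G}(n,L)&=\sqrt{dL}/n+L/n,\\
\Delta_{\mathcal V}(n,L)&=\sqrt{d\,(e^{L/n^2}-1)}+e^{L/n}-1,\\
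\Delta_{\mathcal E}(n,L)&=\sqrt{(d/n)(e^{L/n}-1)}+e^{L/n}-1 .
\end{aligned}
$$
We also write $\Delta'_{\mathcal V}(n,L)=\sqrt{dL}/n+e^{L/n}-1$.

Convexity of the exponential gives $\Delta_{\mathcal G}\le\Delta'_{\mathcal V}\le\Delta_{\mathcal V}\le\Delta_{\mathcal E}$. Moreover, $\Delta_{\mathcal E}\le2\Delta_{\mathcal G}$ if $n\ge L$, and $\Delta_{\mathcal V}\le2\Delta'_{\mathcal V}$ if $n\ge\sqrt L$. All four rates increase with $L$ and satisfy, for $\kappa\ge1$,
$$
\Delta(\kappa n,L)\le\Delta(n,L)/\kappa,\qquad \Delta(\kappa n,\kappa L)\le\Delta(n,L).\tag{3.1}
$$

**Theorem 3.4 (Power of the test).** *Let $n\ge1$, and put*
$$
w=n+1\quad\text{if }\mathcal P=\mathcal E,\qquad w=16n+2\lceil72\log(6/\beta)\rceil\quad\text{if }\mathcal P\in\{\mathcal G,\mathcal V\}.
$$
*Assume $H_1(w)$, Condition 3.2 and $t\ge C_\beta\,ne^{L/n}$. If*
$$
\|\delta\|^2\ge C_\beta\,\sigma^2\Delta_{\mathcal P}(n,L),
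$$
*then $\mathbb P(\phi_{t,w}(\alpha)=1)\ge1-\beta$.*

The proof is in Appendix A.2.

A condition of this form on $t$ is necessary for any test whose level holds for all i.i.d. laws. Take $\mathcal F_0$ and $\mathcal F_1$ to be distinct point masses. The i.i.d. law $(1-w/t)\mathcal F_0+(w/t)\mathcal F_1$ produces the same sample with probability at least $(w/(et))^w$. Power $1/2$ therefore requires $t\ge we^{L/w}/(2e)$, however large the change is.

#### 3.2.1 Minimum radius of the mean separation

The lower bound applies even to tests that know $\sigma$, $d$ and $\mathcal P$. For $\mathcal G$ and $\mathcal E$ it holds for an arbitrarily long pre-change sample.

**Theorem 3.5 (Minimum radius).** *Let $t>n\ge1$. Consider any test that has level $\alpha$ under every i.i.d. law in $\mathcal P$. Its power is at most $1/3$ at some alternative $H_1(n)$ with $\mathcal F_0,\mathcal F_1\in\mathcal P$ and*

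1. *$\|\delta\|^2\ge c\sigma^2\Delta_{\mathcal P}(n,L)$, if $\mathcal P=\mathcal G$ or $\mathcal P=\mathcal E$;*
2. *$\|\delta\|^2\ge c\sigma^2\Delta'_{\mathcal V}(n,L)$, if $\mathcal P=\mathcal V$;*
3. *$\|\delta\|^2\ge c\sigma^2\Delta_{\mathcal V}(n,L)$, if $\mathcal P=\mathcal V$ and $d\ge C(t/\alpha)^2$.*

The proof is in Appendix A.3.

Over $\mathcal E$, then, $n$ observations are insufficient at separation $c\sigma^2\Delta_{\mathcal E}(n,L)$, while $n+1$ suffice at $C_\beta\sigma^2\Delta_{\mathcal E}(n,L)$. For $n\ge\sqrt L$ the extra observation changes the rate only by a constant factor. It cannot be dropped in general: Lemma A.1 with $n=1$, $\pi=1/2$ and $p\to0$ shows that one observation is insufficient at every separation.

Over $\mathcal G$ the bounds match up to constants. Over $\mathcal V$ they match up to a constant factor in the window length whenever $n\ge\sqrt L$ or $d\ge C(t/\alpha)^2$.

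The two exponents have a graph interpretation. After a large change the window resembles a clique, with all inner products close to $\|\delta\|^2$. A null law in $\mathcal E$ can imitate this by placing the whole window in one rare cluster. That costs a small probability for each of the $n$ vertices, and gives $e^{L/n}$. In $\mathbb R^d$ such a cluster would need unusually long vectors, which the truncation in $g$ removes. The null law must then pay for order $n^2$ edges, which gives $e^{L/n^2}$.

### 3.3 Extending the power of the test to online detection

For $s>0$, define
$$
D_{\mathcal P}=\min\{n\in\mathbb N:\ \Delta_{\mathcal P}(n,\log T)\le s\},
$$
and define $D'_{\mathcal V}$ from $\Delta'_{\mathcal V}$ in the same way.

**Corollary 3.6 (Minimax delay).** *Let $T\ge400$, $\alpha\ge1/T$ and $D_{\mathcal P}\le\sqrt T$. Consider changes with $\mathcal F_0,\mathcal F_1\in\mathcal P$ and $\|\delta\|^2\ge s\sigma^2$.*

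*(a) If $C_\beta\sqrt T\le\tau\le T-C_\beta D_{\mathcal P}$, then $\mathbb P(\hat t\le\tau+C_\beta D_{\mathcal P})\ge1-\beta$.*

*(b) Let $\tilde t$ be any stopping time with $\mathbb P(\tilde t\le T)\le\alpha$ under every i.i.d. law in $\mathcal P$. Then some such change, at some $\tau\in[T/4,T/2]$, has $\mathbb P(\tilde t\le\tau+cD_{\mathcal P})<1/2$. If $\mathcal P=\mathcal V$ and $d<CT^3$, this is asserted with $D'_{\mathcal V}$ in place of $D_{\mathcal V}$.*

The proof is in Appendix A.4.

## 4 Comparison of detection delays

In this section $L=\log T$. Table 1 lists the delays obtained by inverting Definition 3.3; the inversion is given in Appendix A.4.

| Class | Order of $D_{\mathcal P}$ | At $s=\sqrt d$, with $\log d\ge\sqrt L$ |
|---|---|---|
| $\mathcal G$ | $1+\dfrac Ls+\dfrac{\sqrt{dL}}s$ | $\sqrt L$ |
| $\mathcal V$ | $1+\dfrac L{\log(1+s)}+\sqrt{\dfrac L{\log(1+s^2/d)}}$ | $\sqrt L$ |
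| $\mathcal E$ | $1+\dfrac L{\log(1+s)}+\dfrac L{\log(1+s\sqrt{L/d})}$ | $\dfrac L{\log L}$ |

*Table 1. Delays attained by the single alarm time $\hat t$. All three entries in the last column are minimax optimal.*

The term $L/\log(1+s)$ is the univariate delay found in [22]. The last column shows that, in high dimension, heavy tails need not cost anything even when the delay is far below $\log T$. It also shows that effective dimension and ambient dimension lead to different delays under finite variance.

For $\mathcal V$, the unconditional lower bound is
$$
D'_{\mathcal V}\asymp1+\frac L{\log(1+s)}+\frac{\sqrt{dL}}s .
$$
This has the order of $D_{\mathcal V}$ when $s\lesssim\sqrt d$. It also does when $s\ge d^{1/2+\epsilon}$ for a fixed $\epsilon>0$, since then $\log(1+s^2/d)\gtrsim_\epsilon\log(1+s)$.

## Conclusion

Ranking the increments of the spanning distance gives a distribution-free test for a change in mean, whose power requires only finite variance. Its delay is minimax optimal at all signal sizes covered by Corollary 3.6, both for sub-Gaussian noise and for bounded effective dimension. For finite variance in $\mathbb R^d$, one range remains open: $\sqrt d\ll s\le d^{1/2+o(1)}$ with $d<CT^3$, where our two bounds can differ. We have not treated changes in variance alone, or sparse graphs such as spanning trees.

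## Appendix A: Proof of theorems

### A.1 Level of the test

**Proof of Theorem 3.1.** We show that each rule of Algorithm 1 rejects with probability at most $a$.

*Rule 1.* Given $X_1,\dots,X_h$, the summands in the numerator of $R$ are independent and symmetric. Condition also on their absolute values. Hoeffding's inequality for the signs gives $\mathbb P(R>\sqrt{2\ell})\le e^{-\ell}=a$.

*Rule 2.* Put $n=w-1$. Let $\mathcal A_j$ be the $\sigma$-field generated by $X_1,\dots,X_j$ and the empirical measure of $X_{j+1},\dots,X_N$. The ranks $p_1,\dots,p_{j-1}$ are $\mathcal A_j$-measurable. Given $\mathcal A_j$, the vector $X_{j+1}$ is a draw from that empirical measure, so $\mathbb P(p_j\le u\mid\mathcal A_j)\le u$ for $u\in[0,1]$.

Replace $p_n,p_{n-1},\dots,p_1$ in turn by independent uniform variables $U_j$. Each replacement can only increase the rejection probability. Bounding the result by the volume of a simplex gives
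$$
\mathbb P\Big(\sum_{j\le n}jp_j\le x\Big)\le\mathbb P\Big(\sum_{j\le n}jU_j\le x\Big)\le\frac{x^n}{(n!)^2}.
$$
Since $n!\ge(n/e)^n$, this is at most $a$ for $x=e^{-2}n^2a^{1/n}$.

*Rule 3.* The set $\{j>h:q_j\le v\}$ has at most $v(N-h)$ elements, as one sees from its element of lowest score. By exchangeability, given its size, it is a uniformly random subset of $\{h+1,\dots,N\}$. It therefore contains any prescribed $\lceil h/8\rceil$ indices with probability at most $v^{h/8}$. A union bound over subsets of $\{h+1,\dots,2h\}$ gives $2^hv^{h/8}=a$.

The claim for $\hat t$ follows from $\sum_{w\ge2}w^{-2}<1$. ∎

### A.2 Power of the test

The test is scale invariant, so we take $2\sigma^2=1$ and write $r=\|\delta\|$. Every $X_i$ then has a covariance $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$ and $\operatorname{tr}\Gamma^2\le d$.

We have $\ell=L+\log3$ and $L\ge\log 3$. Hence, for $m\ge1$,
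$$
e^{\ell/m}-1=3^{1/m}(e^{L/m}-1)+3^{1/m}-1\le4(e^{L/m}-1).
$$
Taking $C_\beta$ large, we may therefore assume
$$
r^2\ge A\,\Delta_{\mathcal P}(n,\ell),\qquad N\ge A\,we^{\ell/n},\tag{A.1}
$$
where $A\ge1$ depends only on $\beta$ and is as large as we need.

We use the following identity. If $\xi_1,\xi_2$ are independent with means $\mu_1,\mu_2$ and covariances $\Gamma_1,\Gamma_2$, then
$$
\operatorname{Var}\langle\xi_1,\xi_2\rangle=\langle\mu_1,\Gamma_2\mu_1\rangle+\langle\mu_2,\Gamma_1\mu_2\rangle+\operatorname{tr}(\Gamma_1\Gamma_2).\tag{A.2}
$$
The last term is at most $(\operatorname{tr}\Gamma_1^2\,\operatorname{tr}\Gamma_2^2)^{1/2}$.

**Proof of Theorem 3.4 for $\mathcal E$.**

*Long windows: $n\ge32\ell/\beta$.* Here $h\ge n/2$. Write $R=\sqrt h\,U/\sqrt V$, where
$$
U=\frac1h\sum_{j=h+1}^{2h}\langle\bar X_h,X_j\rangle,\qquad V=\frac1h\sum_{j=h+1}^{2h}\langle\bar X_h,X_j\rangle^2 .
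$$
Put $\gamma=2/r^2+d/(hr^4)$. By (A.2),
$$
\mathbb EU=r^2,\qquad\operatorname{Var}U\le r^4\gamma/h,\qquad\mathbb EV\le r^4(1+\gamma).
$$
Rule 1 rejects if $U\ge r^2/2$ and $V<hr^4/(8\ell)$. By the inequalities of Chebyshev and Markov, it fails with probability at most
$$
\frac{4\gamma}h+\frac{8\ell(1+\gamma)}h\le\frac{16\ell}n+12\Big(\frac{4\ell}{nr^2}+\frac{4d\ell}{n^2r^4}\Big)\le\frac\beta2+\frac{96}A .
$$
This is at most $\beta$ for large $A$.

*Short windows: $n<32\ell/\beta$.* Fix $j\le n$ and $i>w$. The variable $\langle\bar X_j,X_{j+1}-X_i\rangle$ has mean $r^2$ and, by (A.2), variance at most $3r^2+2d/j$. The indices $j<i\le w$ contribute at most $(w-j)/(N-j)\le w/N$ to $p_j$. Chebyshev's inequality therefore gives
$$
\mathbb Ep_j\le\frac wN+\frac3{r^2}+\frac{2d}{jr^4}.
$$
Multiply by $j$, sum over $j\le n$ and apply Markov's inequality. Rule 2 fails with probability at most
$$
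e^2e^{\ell/n}\Big(\frac wN+\frac3{r^2}+\frac{2d}{nr^4}\Big).\tag{A.3}
$$
Let $\varepsilon=e^{\ell/n}-1$. Since $\varepsilon\ge\beta/32$, we have $e^{\ell/n}\le33\varepsilon/\beta$. By (A.1), $r^2\ge A\varepsilon$ and $nr^4\ge A^2d\varepsilon$. Hence (A.3) is at most $e^2(1+165/\beta)/A$, which is at most $\beta$ for large $A$. ∎

**Proof of Theorem 3.4 for $\mathcal V$ and $\mathcal G$.** If $n\ge\ell$, apply the result for $\mathcal E$ with $w-1$ in place of $n$. This is allowed because $w\le C_\beta n$ and $\Delta_{\mathcal E}(w-1,L)\le\Delta_{\mathcal E}(n,L)\le2\Delta_{\mathcal G}(n,L)$.

Now let $n<\ell$. We show that Rule 3 rejects. Since $8n\le h\le C_\beta\ell$, the definition of $k$ gives
$$
\frac kh\le C_\beta\min\Big\{1,\frac\ell{h^2}\Big\},\qquad\frac\ell{hk}\le1+\frac\ell{h^2},\qquad\Big\lfloor\frac hk\Big\rfloor\ge\frac h{2k}.\tag{A.4}
$$
Here and in the rest of this proof, the constants $C_\beta$ do not depend on $A$.

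*Step 1: the truncation level.* Put $\varrho_0^2=4(d+r^2)$. As $\mathbb E\|X_1\|^2\le d+r^2$, we have $\mathbb P(\|X_1\|>\varrho_0)\le1/4$. Choose $x_0$ with
$$
\mathbb P(\|X_1\|<x_0)\le1/3\le\mathbb P(\|X_1\|\le x_0).
$$
Hoeffding's inequality gives $\mathbb P(\varrho>\varrho_0)\le e^{-h/8}$ and $\mathbb P(\varrho<x_0)\le e^{-h/18}$. It also shows that fewer than $h/4$ of $X_{h+1},\dots,X_{2h}$ have norm at most $x_0$ with probability at most $e^{-h/72}$. Thus, outside an event of probability at most $3e^{-h/72}\le\beta/2$,
$$
\varrho\le\varrho_0\qquad\text{and}\qquad\#\{h<j\le2h:\|X_j\|\le\varrho\}\ge h/4 .\tag{A.5}
$$

*Step 2: the accuracy of one score.* Call an index $i>h$ *bad* if $\|X_i\|\le\varrho_0$ and
$$
\big|\operatorname{median}_l\langle\bar X^{(l)},X_i\rangle-\langle\delta,\mathbb EX_i\rangle\big|\ge r^2/2 .
$$
Define
$$
u_1=\max_{i>h}\mathbb P\big(|\langle\delta,X_i-\mathbb EX_i\rangle|\ge r^2/4\big),\qquad u_2=\sup_{\|x\|\le\varrho_0}\mathbb P\big(|\langle\bar X^{(1)}-\delta,x\rangle|\ge r^2/4\big).
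$$
Given $X_i$, the $k$ block averages are independent. If the median differs from $\langle\delta,X_i\rangle$ by at least $r^2/4$, then so do at least $k/2$ of the block values. Hence
$$
\mathbb P(i\text{ is bad})\le u_1+(4u_2)^{k/2}.
$$
Put $\theta=2^{-8}\beta/12$. We claim that, for large $A$,
$$
u_1\le\theta e^{-8\ell/h},\qquad4u_2\le\theta^2e^{-16\ell/(hk)}.\tag{A.6}
$$
These bounds imply $\mathbb P(i\text{ is bad})\le2\theta e^{-8\ell/h}=\beta v/6$. To prove them, set $z=hr^4/(k(d+r^2))$.

For $\mathcal V$, Chebyshev's inequality gives $u_1\le16/r^2$ and $u_2\le128/z$. Since $n<\ell$, (A.1) gives $r^2\ge Ae^{\ell/n}/2\ge Ae^{8\ell/h}/2$, which proves the first bound. For the second, use (A.4), the bound $16\ell/h^2\le\ell/n^2$, and the inequality $\min\{1,x\}e^x\le2(e^x-1)$ for $x\ge0$:
$$
\frac{e^{16\ell/(hk)}}z\le C_\beta\big(e^{\ell/n^2}-1\big)\Big(\frac d{r^4}+\frac1{r^2}\Big)\le\frac{2C_\beta}A .
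$$

For $\mathcal G$, the sub-Gaussian tail bound gives $u_1\le2e^{-r^2/32}$ and $u_2\le2e^{-z/256}$. The first bound in (A.6) follows from $r^2\ge A\ell/n$ and $\ell/n\ge\max\{1,8\ell/h\}$. Also, (A.1) gives $(d+r^2)/r^4\le2h^2/(A\ell)$, so that $z\ge A\ell/(2hk)$. Since $\ell/(hk)\ge1/C_\beta$ by (A.4), the second bound follows.

*Step 3: the ranks.* By Markov's inequality, the number of bad indices in $(2h,N]$ exceeds $v(N-h)/2$ with probability at most $\beta/3$. The number in $(h,2h]$ exceeds $h/8$ with probability at most $8\beta v/6\le\beta/6$. With probability at least $1-\beta$, neither event occurs and (A.5) holds.

In that case, at least $h/8$ indices $j\in(h,2h]$ are not bad and satisfy $\|X_j\|\le\varrho$. Each has $g(X_j)>r^2/2$. On the other hand, every index $i>2h$ with $g(X_i)>r^2/2$ is bad. Each of these $j$ therefore has
$$
q_j\le\frac h{N-h}+\frac v2\le v,
$$
where the last inequality follows from (A.1) and $v\ge2^{-8}e^{-\ell/n}$. So Rule 3 rejects. ∎

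### A.3 Minimum radius of the mean separation

We now take $\sigma=1$. Given a prior on pairs $(\mathcal F_0,\mathcal F_1)$, let $\bar P_0$ be the mixture law of a sample drawn entirely from $\mathcal F_0$, and let $\bar P_1$ be the mixture law under $H_1(n)$. We write $\bar P_i\phi$ for the rejection probability of a possibly randomised test $\phi$.

We use one result of Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13]. Let $Z$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centred, bounded by $B$ and of variance at most $\nu$. Then
$$
\mathbb P\big(\|Z\|_{\rm op}\ge4\sqrt{\nu m}+x\big)\le me^{-cx^2/B^2},\qquad x\ge0.\tag{A.7}
$$

The next lemma embeds a planted clique model [1] into the change-point problem. Turning a random graph into a Gram matrix by enlarging its diagonal is a device familiar from the study of the Lovász number [12].

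**Lemma A.1 (Planted Gram matrix).** *Let $0<\pi\le1/2$, $0<p<1$ and $\nu=p/(1-p)$. Let $M\ge\max\{d/16,\,1/(\pi\nu)\}$ be an integer, and put $M'=\lceil M/\pi^2\rceil$. There is a prior on pairs of laws on $\mathbb R^{2M+M'+1}$ with the following properties.*

*(i) Both covariances satisfy $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma^2\le d$, and*
$$
\|\delta\|^2\ge r^2:=\frac1{72}\sqrt{\frac d{\pi\nu}} .
$$

*(ii) For all $t>n\ge1$ and every test $\phi$,*
$$
\bar P_1\phi\le\frac{\bar P_0\phi+\eta}{\pi^np^{n(n-1)/2}}+\eta,\qquad\eta=\frac{t^2}M+2Me^{-cM\min\{\nu,1/\nu\}}.
$$

**Proof.** *Step 1: a Gram matrix.* Let $\zeta$ equal $1$ with probability $p$, and $-\nu$ otherwise. It has mean zero and variance $\nu$. Let $Z$ be a symmetric $2M\times2M$ matrix that vanishes on the diagonal and on the lower right $M\times M$ block. Its other entries above the diagonal are independent copies of $\zeta$. By (A.7), the event $\Omega=\{\|Z\|_{\rm op}\le6\sqrt{\nu M}\}$ satisfies
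$$
\mathbb P(\Omega^c)\le2Me^{-cM\min\{\nu,1/\nu\}}.
$$
If this bound is at least one, (ii) is trivial and two point masses satisfy (i). Otherwise, draw $Z$ conditionally on $\Omega$.

Put $\lambda=\sqrt{dM}/6$. Then $r^2\le\lambda$ and $r^2\|Z\|_{\rm op}\le\lambda/(2\sqrt\pi)$. The matrix
$$
K=\begin{pmatrix}(\lambda/\pi)I_M&0\\0&\lambda I_M\end{pmatrix}+r^2Z
$$
is positive semidefinite, because its quadratic form at $(u,u')$ is at least
$$
\lambda\Big(\frac{\|u\|^2}{2\pi}-\frac{\|u\|\|u'\|}{\sqrt\pi}+\|u'\|^2\Big)\ge0 .
$$
Let $x_1,\dots,x_M,y_1,\dots,y_M\in\mathbb R^{2M}$ be the columns of $K^{1/2}$. Let $e_0,\dots,e_{M'}$ be the remaining coordinate vectors of $\mathbb R^{2M+M'+1}$.

*Step 2: the laws.* Under $\mathcal F_0$, an observation is zero with probability $1-\pi$, and is otherwise uniform on $x_1,\dots,x_M$. Under $\mathcal F_1$ it equals
$$
y_I+re_0+\omega e_J,\qquad\omega^2=\lambda/\pi-\lambda-r^2\ge0,
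$$
where $I$ and $J$ are independent and uniform on $\{1,\dots,M\}$ and $\{1,\dots,M'\}$. The last summand ensures that every nonzero observation has squared norm $\lambda/\pi$ under both laws.

The second moment matrix of $\mathcal F_0$ has rank at most $M$. Its eigenvalues are at most
$$
\frac\pi M\cdot\frac{3\lambda}{2\pi}=\frac14\sqrt{d/M}.
$$
The vectors $y_i$ are orthogonal. The covariance of $\mathcal F_1$ is therefore dominated by a matrix with $M$ eigenvalues equal to $\lambda/M=\frac16\sqrt{d/M}$, with $M'$ eigenvalues equal to $\omega^2/M'\le\frac16\sqrt{d/M'}$, and with no other nonzero eigenvalues. Also $\langle\delta,e_0\rangle=r$. This proves (i).

To complete the prior, apply a common independent Haar orthogonal matrix to both laws. This preserves (i).

*Step 3: comparison.* Averaging $\phi$ over the orthogonal matrix gives a $[0,1]$-valued function $\psi$ of the Gram matrix of the sample. Extend $\psi$ by zero to all other $t\times t$ matrices.

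Define a law $Q$ on symmetric $t\times t$ matrices as follows. Each index is independently *active* with probability $\pi$. Inactive rows and columns vanish. Active diagonal entries equal $\lambda/\pi$, and the entries for pairs of active indices are independent copies of $r^2\zeta$. Let $E$ be the event that the last $n$ indices are active and all off-diagonal entries among them equal $r^2$. Then $Q(E)=\pi^np^{n(n-1)/2}$.

The Gram matrix of the sample is a function of $Z$, of the indicators of the nonzero observations, and of the uniform labels drawn for the observations. This function is defined for every $Z$. Removing the conditioning on $\Omega$ changes its law by at most $\mathbb P(\Omega^c)$ in total variation. Conditioning the labels of each type to be distinct changes it by at most $t^2/M$. After these two changes, the law is exactly $Q$ under the null and exactly $Q(\cdot\mid E)$ under the alternative. Hence
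$$
\bar P_1\phi\le Q(\psi\mid E)+\eta\le\frac{Q\psi}{Q(E)}+\eta\le\frac{\bar P_0\phi+\eta}{Q(E)}+\eta .\qquad∎
$$

**Proof of Theorem 3.5.** We prove a slightly stronger statement, which is needed for the online result. Fix $n$, $\alpha$ and $T$. Call a prior *hard* if, for every $n<t\le T$ and every test, $\bar P_0\phi\le\alpha$ implies $\bar P_1\phi\le1/3$. We construct hard priors with the stated separations, assuming $d\ge C(T/\alpha)^2$ in case 3. The theorem follows by taking $T=t$. It suffices to treat each summand of a rate separately.

*(a) A Gaussian prior,* as in [3]. Take $\mathcal F_0=\mathcal N(0,I_d)$ and $\mathcal F_1=\mathcal N(\delta,I_d)$. Let $\delta$ be uniform on $\{\pm r/\sqrt d\}^d$, with $nr^2=\max\{\sqrt{dL/2},\,L/4\}$. The second moment of the likelihood ratio under $\bar P_0$ is
$$
\cosh(nr^2/d)^d\le\exp\big(\min\{n^2r^4/(2d),\,nr^2\}\big)\le e^{L/4}.
$$
By the Cauchy–Schwarz inequality, $\bar P_1\phi\le\alpha^{3/8}<1/3$. This gives separation $\Delta_{\mathcal G}/8$ in all three classes.

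If $e^{L/n}<8$, then $\Delta_{\mathcal E}\le4\Delta_{\mathcal G}$ and the proof is complete. From now on, assume $e^{L/n}\ge8$.

*(b) A two-point law,* as in [8, 22]. Define $r>0$ by $1+r^2=(3\alpha)^{-1/n}$, so that $r^2\ge e^{L/n}/5$. On one coordinate axis, let $\mathcal F_0$ give mass $1/(1+r^2)$ to $r$ and the rest to $-1/r$. It has mean zero and variance one. Let $\mathcal F_1$ be the point mass at $r$. Then $\bar P_1\phi\le(1+r^2)^n\alpha=1/3$. This gives the term $e^{L/n}-1$ in $\mathcal V$ and $\mathcal E$, and completes case 2.

*(c) The first term of $\Delta_{\mathcal E}$.* Apply Lemma A.1 with $\pi=4e^{-L/n}$ and $p=n/(n+1)$. Then $\nu=n$, and
$$
r^2=\frac1{144}\sqrt{(d/n)\,e^{L/n}},\qquad\pi^np^{n(n-1)/2}\ge4^n\alpha\,e^{-(n-1)/2}\ge4\alpha .
$$
Choose $M$ so large that $\eta\le\alpha/5$ at $t=T$. Then $\bar P_1\phi\le0.3+0.01<1/3$. Embedding the laws in $\ell^2$ completes case 1.

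*(d) The first term of $\Delta_{\mathcal V}$.* If $L<6n^2$, this term is at most $C\sqrt{dL}/n$, and (a) applies. Otherwise apply Lemma A.1 with
$$
\pi=1/2,\qquad p=e^{-L/n^2},\qquad M=\lfloor d/7\rfloor .
$$
The ambient dimension is $6M+1\le d$, so the laws belong to $\mathcal V$. We have $\alpha\le\nu\le2p<1$, and hence $r^2\ge\sqrt{de^{L/n^2}}/72$.

If $d\ge C(T/\alpha)^2$ with $C$ large, then $\nu M\ge\sqrt M$. The conditions on $M$ then hold, and
$$
\eta\le T^2/M+2Me^{-c\sqrt M}\le\alpha .
$$
Finally, $\pi^np^{n(n-1)/2}\ge2^{-n}\sqrt\alpha$. Therefore
$$
\bar P_1\phi\le2^{n+1}\sqrt\alpha+\alpha\le2^{n+1}e^{-3n^2}+\alpha<1/3 .
$$
This completes case 3. ∎

### A.4 Detection delay

**Proof of Corollary 3.6.** Write $D$ and $\Delta$ for the relevant delay and rate.

*(a)* Let $\kappa\ge4$ be an integer at least as large as the constant in Theorem 3.4. Put $n=4\kappa D$, and let $w\le C_\beta D$ be the window given by that theorem. Consider the test with window $w$ at time $t=\tau+w\le T$. Its level is at least $T^{-4}$. By (3.1),
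$$
\Delta(n,4\log T)\le\Delta(\kappa D,\log T)\le s/\kappa,
$$
so the separation condition holds.

Considering the cases $D\le\log T$ and $D>\log T$ separately gives
$$
ne^{4\log T/n}=4\kappa D\,T^{1/(\kappa D)}\le C\kappa\sqrt T .
$$
The condition on $t$ therefore holds when $\tau\ge C_\beta\sqrt T$, and Theorem 3.4 applies.

*(b)* We use a pigeonhole argument over disjoint time intervals, as in Lai [15]. Let $c_0$ be the constant in Theorem 3.5, and put $\kappa=\max\{2,\lceil1/c_0\rceil\}$ and $n=\lfloor D/(3\kappa)\rfloor$. If $n=0$, the claim follows from $\mathbb P(\tilde t\le\tau)\le\alpha$.

Otherwise take the hard prior of Appendix A.3 for window $n$, horizon $T$ and level $T^{-1/2}\le1/20$. At this level, the condition in case 3 reads $d\ge CT^3$. By (3.1) and $2\kappa n<D$, the separation of the prior is at least
$$
c_0\Delta(n,\tfrac12\log T)\ge c_0\Delta(2n,\log T)\ge c_0\kappa\,\Delta(2\kappa n,\log T)>s .
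$$

Since $n\le\sqrt T/6$, there are at least $\sqrt T$ disjoint intervals $(\tau,\tau+n]$ with $\tau\in[T/4,T/2]$. One of them satisfies $\bar P_0(\tau<\tilde t\le\tau+n)\le T^{-1/2}$. Place the change at this $\tau$. The prior is hard, and the two mixtures agree up to time $\tau$. Hence
$$
\bar P_1(\tilde t\le\tau+n)\le\alpha+1/3<1/2 .
$$
Some pair in the support of the prior satisfies the same bound. ∎

**Derivation of Table 1.** Here $L=\log T$. By (3.1), $D_{\mathcal P}$ has the order of one plus the larger of the two real values of $n$ at which the summands of $\Delta_{\mathcal P}$ equal $s$. These values are explicit except for the first summand of $\Delta_{\mathcal E}$. With $x=L/n$ and $y=s\sqrt{L/d}$, that equation reads $x(e^x-1)=y^2$. Since
$$
(e^{x/2}-1)^2\le x(e^x-1)\le(e^x-1)^2,
$$
its solution satisfies $\log(1+y)\le x\le2\log(1+y)$. ∎
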